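# Standard Polynomials in Free Identically Distributed Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Amitsur–Levitzki standard polynomial $S_n$ and the symmetrized product $T_n$ of $n$ bounded free random variables with a common non-degenerate law $\mu$. For symmetric $\mu$ we show that they are equidistributed and that the law of their square is an explicit free multiplicative convolution of $n$ measures. For even $n$ we compute the law of $S_n$ without assuming symmetry; it depends only on the even free cumulants of $\mu$. For identically distributed variables this extends the commutator formula of Nica and Speicher to every even degree. In both cases the conditional expectation of the resolvent of the square onto any proper subset of the variables is the inverse of an explicit polynomial. For symmetric variables we also determine all phases which can be attached to the monomials of $T_n$ without changing its singular value distribution. Every other choice strictly lowers the norm.

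## 1. Introduction

### 1.1. Outline

Voiculescu computed the laws of sums and products of free random variables [V1, V2]. Nica and Speicher found a closed formula for the commutator and discovered that it does not involve the odd free cumulants [NS1]. Ejsmont and Lehner extended this cancellation to sums of commutators [EL2]. The anti-commutator of non-symmetric variables already requires a system of equations [Va, FMNS]. For arbitrary polynomials there are algorithms based on linearization, among them operator-valued subordination [BMS] and the free integral calculus of Lehner and Szpojankowski [LS], continued in [CLS]. They produce matrix equations which have to be solved anew for each polynomial.

For $\sigma\in\mathfrak S_n$ write $X_\sigma=X_{\sigma(1)}\cdots X_{\sigma(n)}$. The analogues of degree $n$ of the anti-commutator and the commutator are the self-adjoint polynomials
$$
T_n=\sum_{\sigma\in\mathfrak S_n}X_\sigma,\qquad
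S_n=i^{n(n-1)/2}\sum_{\sigma\in\mathfrak S_n}\operatorname{sgn}(\sigma)X_\sigma .
$$
The case $n=3$ was treated by computer algebra in [LS, §7.4]. Although the linearization has dimension seven, the moment generating function of $T_3$ turned out to satisfy a quartic equation, for both semicircular and arcsine variables. It was also observed there that certain phases leave the law unchanged while changing some conditional expectations.

We ask whether these computations are instances of one formula, valid in every degree and for general laws. We know of no earlier formula for $n\ge4$. For symmetric laws the answer is the following factorization.

**Theorem 1.1 (Product formula).** *Let $n\ge2$ and let $X_1,\dots,X_n$ be free with a common compactly supported symmetric law $\mu\neq\delta_0$. Then $S_n$ and $T_n$ have the same symmetric law, and the law of their square is*
$$
\nu_0\boxtimes\nu_1\boxtimes\dots\boxtimes\nu_{n-1}. \tag{1.1}
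$$
*Here $\nu_k$ is the law of the arithmetic mean of $\binom nk$ free copies of $(X_1+\dots+X_{n-k})^2$.*

*If $(X_{jk})$ is an $n\times n$ matrix with free entries of law $\mu$, then (1.1) is also the law of $DD^*$, where $D$ is either the Cayley determinant $\sum_\sigma\operatorname{sgn}(\sigma)X_{1\sigma(1)}\cdots X_{n\sigma(n)}$ or the corresponding permanent.*

This is a free counterpart of Bartlett's decomposition, by which the squared determinant of a real Gaussian matrix is a product of independent variables $\chi^2_n,\chi^2_{n-1},\dots,\chi^2_1$. In the free case the permanent has the same decomposition. For quaternionic Gaussian entries, equality of the fourth moments of the Cayley determinant and the permanent is noted in [KL].

In even degree the standard polynomial can be handled without symmetry. Let $\Phi_\mu$ be the compositional inverse of the series $\sum_{m\ge1}\kappa_{2m}(\mu)y^m$ of even free cumulants. Put
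$$
N_k=\binom nk,\qquad L_k=n\binom{n-1}k,\qquad
s_k(q)=\frac{\Phi_\mu(q/L_k)}{(q/N_k)(1+q/N_k)}. \tag{1.2}
$$

**Theorem 1.2 (Standard polynomials of even degree).** *Let $n\ge2$ be even and let $X_1,\dots,X_n$ be free with a common compactly supported law $\mu$ which is not a point mass. Then the law of $S_n$ is symmetric, and the $S$-transform of $S_n^2$ is*
$$
s_0(q)\,s_1(q)\cdots s_{n-1}(q). \tag{1.3}
$$
*In particular the law of $S_n$ does not depend on the odd free cumulants of $\mu$.*

For $n=2$ this is [NS1, Corollary 1.4] with equal marginals. For symmetric $\mu$ and any $n$, the series (1.3) is the $S$-transform of (1.1). Theorem 1.2 fails for odd $n$, and also for $T_n$; see Remark 4.2.

The third result settles the question of phases. It does not require identical laws. We identify a permutation $\sigma$ with the word $\sigma(1)\cdots\sigma(n)$.

**Theorem 1.3 (Characterization of invisible phases).** *Let $n\geq2$ and let $X_1,\dots,X_n$ be free, bounded, non-zero and symmetric. Let $P_c=\sum_\sigma c_\sigma X_\sigma$ with $|c_\sigma|=1$. Then $\|P_c\|\le\|T_n\|$, and the following are equivalent.*

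1. *$P_cP_c^*$ and $T_n^2$ have the same law.*
2. *$\varphi((P_cP_c^*)^2)=\varphi(T_n^4)$.*
3. *$\|P_c\|=\|T_n\|$.*
4. *$c_{uv}c_{u'v'}=c_{uv'}c_{u'v}$ whenever $u,u'$ are orderings of a set $A\subseteq[n]$ and $v,v'$ are orderings of its complement.*

*These $c$ form a torus of dimension $(n-2)2^{n-1}+2$. It contains all unimodular coefficient vectors if and only if $n\le3$.*

Theorems 1.1 and 1.2 are proved in three steps.

1. We write the polynomial as a sum over the maximal chains of the Boolean lattice.
2. We shift the variables on each level of the lattice by a suitable power series. The matrix equations then have an explicit solution made of $2\times2$ blocks.
3. We show that the shifts do not change the polynomial. They vanish for symmetric $\mu$, and they cancel in pairs in $S_n$ for even $n$.

Section 1.2 states the formula for conditional expectations, and Section 2 collects the tools. Section 3 solves the matrix equations, Section 4 treats odd cumulants, and Section 5 proves Theorem 1.3. Section 6 contains examples. Appendix A proves the version of the matrix equations that we use.

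### 1.2. Subordination for standard and symmetric polynomials

Let $\mathbb E_I$ be the conditional expectation onto the von Neumann algebra generated by $X_i$, $i\in I$.

**Theorem 1.4.** *Let $P$ be $S_n$ or $T_n$ in the setting of Theorem 1.1, or $S_n$ in the setting of Theorem 1.2. For real $z$ near $0$ put $q=\varphi((1-zP^2)^{-1})-1$ and*
$$
h_k=\sum_{r\ge0}\kappa_{2r+1}(\mu)\,\Phi_\mu(q/L_k)^r,\qquad
\gamma_k=\frac{q\,s_0(q)\cdots s_{k-1}(q)}{(n-k)(1+q/N_k)} .
$$
*Then for every $I\subsetneq[n]$*
$$
\mathbb E_I\big[(1-zP^2)^{-1}\big]=\Big(1-(n-|I|)\sum_{A\subseteq I}\gamma_{|A|}P_AP_A^*\Big)^{-1}. \tag{1.4}
$$
*Here $P_\emptyset=1$ and $P_A=\sum\pm(X_{i_1}-h_0)\cdots(X_{i_a}-h_{a-1})$, summed over the orderings $i_1\cdots i_a$ of $A$. The sign is that of the ordering for $S_n$, and is $+$ for $T_n$.*

**Remark 1.5.** For symmetric $\mu$ all $h_k$ vanish. Changing the sign of a variable outside $I$ then shows that $\mathbb E_I[(1-zP)^{-1}]=\mathbb E_I[(1-z^2P^2)^{-1}]$. For $n=3$ and $|I|=2$ we get the inverse of a combination of $1$, $X_1^2+X_2^2$ and $(X_1X_2\pm X_2X_1)^2$, as found in [LS, §7.4].

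**Example 1.6.** For $I=\{1\}$ formula (1.4) is a scalar subordination relation:
$$
\mathbb E_{\{1\}}\big[(1-zP^2)^{-1}\big]=\frac{1+q}{1+q/n}\big(1-\omega\,(X_1-h_0)^2\big)^{-1},\qquad
\omega=\frac{\Phi_\mu(q/n)}{(1+q/n)^2}.
$$

## 2. Preliminaries

### 2.1. Non-commutative probability spaces and transforms

The variables $X_\ell$ are self-adjoint elements of a von Neumann algebra with a faithful normal tracial state $\varphi$. On formal power series in $z$, expectations and adjoints act coefficientwise. We refer to [NS2] for the following facts.

Let $\nu\ne\delta_0$ be compactly supported in $[0,\infty)$, and let $\chi_\nu$ be the inverse of its moment series $\psi_\nu(z)=\sum_{p\ge1}m_p(\nu)z^p$. The $S$-transform
$$
\mathcal S_\nu(q)=\frac{1+q}{q}\chi_\nu(q)
$$
determines $\nu$ and is multiplicative under $\boxtimes$. The series $q\mathcal S_\nu(q)$ is the inverse of $\sum_{m\ge1}\kappa_m(\nu)y^m$. Additivity of free cumulants therefore gives:

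- the mean of $N$ free variables of law $\nu$ has $S$-transform $\mathcal S_\nu(q/N)$;
- $\Phi_{\mu^{\boxplus d}}(q)=\Phi_\mu(q/d)$.

For $\lambda>0$, the series $(1+\lambda q)^{-1}$ is the $S$-transform of the Marchenko–Pastur law of mean $1$ and variance $\lambda$.

### 2.2. Conditional expectations of matrix pencils

Let $\mathfrak N\subseteq M_N(\mathbb C[[z]])$ consist of the matrices which are strictly upper triangular at $z=0$. A product of $N$ such matrices is divisible by $z$, so the series below converge formally.

**Proposition 2.1.** *Let $(X_\ell)$ be a finite free family and let $C_0,C_\ell\in\mathfrak N$. Put*
$$
\Psi=\Big(1-C_0-\sum_\ell C_\ell X_\ell\Big)^{-1},\qquad
R_\ell(G)=\sum_{m\ge1}\kappa_m(X_\ell)(C_\ell G)^{m-1}C_\ell .
$$
*Then $G=\varphi(\Psi)$, taken entrywise, is the only solution in $1+\mathfrak N$ of*
$$
G^{-1}=1-C_0-\sum_\ell R_\ell(G). \tag{2.1}
$$
*For every set $I$ of indices,*
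$$
\mathbb E_I[\Psi]=\Big(1-C_0-\sum_{\ell\in I}C_\ell X_\ell-\sum_{\ell\notin I}R_\ell(G)\Big)^{-1}. \tag{2.2}
$$

This is essentially known. It is the free cumulant form of [LS, Theorem 1.3]; see also [Sp, BMS]. Since we need constant terms depending on $z$, a proof is given in Appendix A.

### 2.3. Branching programs

A *branching program* is a finite directed graph with layers $V_0=\{v_0\},V_1,\dots,V_n=\{v_n\}$, in which every edge goes from one layer to the next. Each edge $e$ carries a label $\ell(e)$, which indexes a member of a free family, and a weight $\theta_e$ of modulus one. The program computes
$$
P=\sum_{(e_0,\dots,e_{n-1})}\theta_{e_0}X_{\ell(e_0)}\cdots\theta_{e_{n-1}}X_{\ell(e_{n-1})}, \tag{2.3}
$$
where the sum runs over all paths from $v_0$ to $v_n$. Let $N_k=|V_k|$, and for $k<n$ let $L_k\geq1$ be the number of edges leaving $V_k$.

**Definition 2.2.** A branching program is *regular* if:

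1. vertices of the same layer have equal in-degrees and equal out-degrees;
2. distinct edges with a common endpoint have distinct labels;
3. the variables on the edges leaving $V_k$ have a common law $\mu_k$, which is not a point mass.

For a regular program we define $s_k$ by the last formula in (1.2), with $\mu_k$ in place of $\mu$.

**Example 2.3.** Let $V_k$ consist of the $k$-element subsets of $[n]$, with edges $A\to A\cup\{i\}$ for $i\notin A$. Then $N_k$ and $L_k$ are as in (1.2). Label such an edge by $i$. Weights $1$ give $T_n$, and weights $(-1)^{\#\{j\in A\,:\,j>i\}}$ give $S_n$ up to a factor of modulus one.

Labelling the edge by $(|A|+1,i)$ instead gives the permanent and the Cayley determinant, as in [Ni]. For a common non-degenerate law all four programs are regular.

## 3. Linearization and conditional expectations

### 3.1. The explicit solution

Fix a regular program. Since $s_k(0)>0$, the equation
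$$
z=\frac q{1+q}\,s_0(q)\cdots s_{n-1}(q) \tag{3.1}
$$
defines a series $q\in z\mathbb R[[z]]$. Put
$$
q_k=q/N_k,\qquad y_k=\Phi_{\mu_k}(q/L_k),\qquad h_k=\sum_{r\ge0}\kappa_{2r+1}(\mu_k)y_k^r .
$$
Let $P_h$ be obtained from (2.3) by replacing $X_{\ell(e_k)}$ with $X_{\ell(e_k)}-h_k$. Thus a variable may receive different shifts in different positions.

**Theorem 3.1.** *For every regular program, $\varphi\big((1-zP_hP_h^*)^{-1}\big)=1+q$.*

*Proof.* **The pencil.** We index matrices by two copies $v^+,v^-$ of each vertex. The states $v^+$ come first, by increasing layer, and the states $v^-$ follow, by decreasing layer. Write $E(\cdot,\cdot)$ for the matrix units. For an edge $e$ from $v\in V_k$ to $w$ put $h_e=h_k$ and
$$
C_e=\theta_eE(v^+,w^+)+\bar\theta_eE(w^-,v^-).
$$
Define
$$
C_\ell=\sum_{e:\ \ell(e)=\ell}C_e,\qquad
C_0=E(v_n^+,v_n^-)+zE(v_0^-,v_0^+)-\sum_eh_eC_e .
$$
These matrices lie in $\mathfrak N$. A walk from $v_0^+$ to its first return ascends to $v_n^+$, passes to $v_n^-$, descends to $v_0^-$, and closes with weight $z$. Hence
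$$
\Psi(v_0^+,v_0^+)=(1-zP_hP_h^*)^{-1}. \tag{3.2}
$$

**The candidate solution.** For $0\le k\le n$ set
$$
a_k=\frac{1+q}{s_k(q)\cdots s_{n-1}(q)},\qquad b_k=\frac{q_k(1+q_k)}{a_k}.
$$
Then $a_k$ is an invertible series and $b_k$ is divisible by $z$. The definition of $s_k$ and (3.1) give
$$
b_ka_{k+1}=y_k,\qquad a_n=1+q,\qquad b_0=z(1+q). \tag{3.3}
$$
Let $G\in1+\mathfrak N$ be block diagonal, with block $G_k$ on $(v^+,v^-)$ for each $v\in V_k$, where
$$
G_k=\begin{pmatrix}1+q_k&a_k\\ b_k&1+q_k\end{pmatrix}.
$$
Since $\det G_k=1+q_k$, we have
$$
1-G_k^{-1}=\frac1{1+q_k}\begin{pmatrix}0&a_k\\ b_k&0\end{pmatrix}. \tag{3.4}
$$

**Verification.** Distinct edges $e,e'$ with the same label have no common endpoint, so $C_eGC_{e'}=0$. Consequently $R_\ell(G)$ is the sum, over the edges labelled $\ell$, of
$$
R_e=\sum_{m\ge1}\kappa_m(X_\ell)(C_eG)^{m-1}C_e .
$$
For an edge $e$ from $v\in V_k$ to $w$, direct multiplication gives
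$$
D_e:=C_eGC_e=a_{k+1}E(v^+,v^-)+b_kE(w^-,w^+),\qquad D_eGC_e=y_kC_e .
$$
Therefore $(C_eG)^{2r}C_e=y_k^rC_e$ and $(C_eG)^{2r-1}C_e=y_k^{r-1}D_e$. Since $\sum_{r\geq1}\kappa_{2r}(\mu_k)y_k^r=q/L_k$, we obtain
$$
\begin{aligned}
R_e&=h_kC_e+\frac q{L_ky_k}D_e\\
&=h_kC_e+\frac{N_k}{L_k}\frac{a_k}{1+q_k}E(v^+,v^-)+\frac{N_{k+1}}{L_k}\frac{b_{k+1}}{1+q_{k+1}}E(w^-,w^+).
\end{aligned} \tag{3.5}
$$

Now form $C_0+\sum_eR_e$. The terms $h_kC_e$ cancel. Each vertex of $V_k$ has $L_k/N_k$ outgoing edges, and each vertex of $V_{k+1}$ has $L_k/N_{k+1}$ incoming edges. So the remaining terms of (3.5) add up to the entries of (3.4), except at $(v_n^+,v_n^-)$ and $(v_0^-,v_0^+)$. By (3.3) these two entries are $1$ and $z$, and they are supplied by $C_0$.

Thus $G$ solves (2.1), so $G=\varphi(\Psi)$. Its entry at $(v_0^+,v_0^+)$ is $1+q$, and (3.2) finishes the proof. ∎

### 3.2. Symmetric laws

**Corollary 3.2.** *Let $P$ be computed by a regular program in which all $\mu_k$ are symmetric. Then $PP^*$ has law $\nu_0\boxtimes\dots\boxtimes\nu_{n-1}$, where $\nu_k$ is the law of the mean of the squares of $N_k$ free variables of law $\mu_k^{\boxplus L_k/N_k}$. Moreover $\mathcal S_{\nu_k}=s_k$.*

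*Proof.* All $h_k$ vanish, so Theorem 3.1 and (3.1) show that $PP^*$ has $S$-transform $s_0\cdots s_{n-1}$. For the program with one edge this is the familiar identity
$$
\mathcal S_{Y^2}(q)=\frac{\Phi_Y(q)}{q(1+q)}\qquad(Y\text{ symmetric}). \tag{3.6}
$$
Apply (3.6) to $Y$ of law $\mu_k^{\boxplus L_k/N_k}$. The two rules of Section 2.1 give $\mathcal S_{\nu_k}(q)=\mathcal S_{Y^2}(q/N_k)=s_k(q)$. ∎

*Proof of Theorem 1.1.* Replacing $X_1$ by $-X_1$ preserves the joint law and changes the signs of $S_n$ and $T_n$. Their laws are therefore symmetric, and are determined by the laws of their squares. Apply Corollary 3.2 to the four programs of Example 2.3, in which $L_k/N_k=n-k$. ∎

### 3.3. Computing the conditional expectations

**Proposition 3.3.** *Consider the program of Example 2.3 with labels $i\in[n]$, a common non-degenerate law $\mu$, and arbitrary weights of modulus one. Let $P_A$ be the shifted sum over the paths from $\emptyset$ to $A$. Define $q$ by (3.1) and $\gamma_k$ as in Theorem 1.4. For $I\subsetneq[n]$, the series $\mathbb E_I[(1-zP_hP_h^*)^{-1}]$ equals the right-hand side of (1.4).*

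*Proof.* Substitute (3.5) into (2.2). An edge with label $i\in I$ contributes $C_e(X_i-h_e)$. An edge with label outside $I$ contributes only the last two terms of (3.5), which do not change the underlying vertex. Hence walks starting at $\emptyset^+$ visit only states $A^\pm$ with $A\subseteq I$.

Such a set $A$ is not the final vertex. Among the edges labelled outside $I$, none enters $A$ and exactly $n-|I|$ leave it. A first return to $\emptyset^+$ therefore ascends to some $A^+$, passes to $A^-$, descends to $\emptyset^-$, and closes with weight $z$. For $|A|=k$ these walks have total weight
$$
z\,\frac{n-|I|}{n-k}\,\frac{a_k}{1+q_k}\,P_AP_A^* .
$$
By (3.1) we have $za_k=q\,s_0(q)\cdots s_{k-1}(q)$, so this weight is $(n-|I|)\gamma_kP_AP_A^*$. Summing over sequences of first returns proves the formula. ∎

For $|A|\le1$ the product $P_AP_A^*$ does not involve the weights, while for $|A|=2$ it does. This explains why the phases in [LS, §7.4] appear in the conditional expectations onto two variables but not in those onto one.

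## 4. Cancellation of odd cumulants

Write $\operatorname{st}_n=\sum_\sigma\operatorname{sgn}(\sigma)X_\sigma$. We use the exterior algebra, as in Rosset's proof of the Amitsur–Levitzki theorem [Ro].

**Lemma 4.1.** *For central elements $h_0,\dots,h_{n-1}$,*
$$
\begin{aligned}
&\sum_\sigma\operatorname{sgn}(\sigma)(X_{\sigma(1)}-h_0)\cdots(X_{\sigma(n)}-h_{n-1})\\
&\qquad=\operatorname{st}_n-\Big(\sum_{k=0}^{n-1}(-1)^kh_k\Big)\sum_{i=1}^n(-1)^{i-1}\operatorname{st}_{n-1}(X_1,\dots,\widehat{X_i},\dots,X_n).
\end{aligned}
$$

*Proof.* Let $\varepsilon_1,\dots,\varepsilon_n$ be Grassmann variables commuting with the $X_i$. Put $\Omega=\sum\varepsilon_iX_i$ and $\varepsilon=\sum\varepsilon_i$. Then $\varepsilon^2=0$ and $\varepsilon\Omega=-\Omega\varepsilon$, whence
$$
(\Omega-h_0\varepsilon)\cdots(\Omega-h_{n-1}\varepsilon)=\Omega^n-\Big(\sum_k(-1)^kh_k\Big)\varepsilon\,\Omega^{n-1}.
$$
Compare the coefficients of $\varepsilon_1\cdots\varepsilon_n$. ∎

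*Proof of Theorem 1.2.* Exchanging $X_1$ and $X_2$ preserves the joint law and changes the sign of $S_n$, so the law of $S_n$ is symmetric.

Apply Theorem 3.1 to the program for $\operatorname{st}_n$. The shift $h_k$ depends on $k$ only through $L_k$, and $L_k=L_{n-1-k}$. Since $n$ is even, $k$ and $n-1-k$ have opposite parity, so $\sum_k(-1)^kh_k=0$. Lemma 4.1 gives $P_h=\operatorname{st}_n$, and hence $P_hP_h^*=S_n^2$. Thus $q$ is the moment series of $S_n^2$, and (3.1) yields (1.3). ∎

*Proof of Theorem 1.4.* In each case we have shown that $P_hP_h^*$ is the square of the polynomial in question. Proposition 3.3 therefore gives (1.4) as an identity of formal series. All series involved converge near $0$, because the cumulants of a compactly supported law grow at most exponentially. ∎

**Remark 4.2.** Let $\mu$ have mean $m$ and variance $t>0$, and let $n$ be odd. Apply Lemma 4.1 to the centered variables with all $h_k=-m$. The resulting monomials are orthogonal, so
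$$
\varphi(S_n^2)=n!\,t^{n-1}(t+m^2).
$$
Also $\varphi(T_n)=n!\,m^n$ for every $n$. Thus Theorem 1.2 extends neither to odd $n$ nor to $T_n$.

## 5. Characterization of invisible phases

We now prove Theorem 1.3. By multilinearity we may assume that all variances equal $1$. Call a monomial *null* if repeated deletion of pairs of equal adjacent letters reduces it to the empty word. Equivalently, it represents the identity in the free product of $n$ groups of order two.

### 5.1. Phases which preserve the law

Condition (4) holds if and only if $c_\sigma$ is the product of unimodular edge weights along the path $\sigma$ in the Boolean lattice. Such products clearly satisfy (4).

Conversely, (4) allows us to write $c_{uv}=f_A(u)g_A(v)$ for each $A$, with unimodular factors, $f_\emptyset=1$ and $g_{[n]}=1$. For $B=A\cup\{i\}$ we have $f_A(u)g_A(iv)=f_B(ui)g_B(v)$. Hence
$$
\theta_{A\to B}=f_B(ui)/f_A(u)
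$$
does not depend on $u$. The product of these weights along $\sigma$ telescopes to $c_\sigma$.

There are $n2^{n-1}$ edges. A system of weights gives $c=1$ exactly when $\theta_{A\to B}=f_B/f_A$ for unimodular constants $f_A$ with $f_\emptyset=f_{[n]}=1$. The solutions of (4) therefore form a torus of dimension $n2^{n-1}-(2^n-2)$. Condition (4) is vacuous when $A$ or its complement has at most one element, and is a proper restriction otherwise. This proves the last two assertions of the theorem.

*(4) implies (1).* Suppose that a monomial has non-zero trace. By the moment–cumulant formula, its positions admit a non-crossing partition into blocks of even size, each carrying a single letter. Successive removal of interval blocks shows that the monomial is null.

A monomial of $(P_cP_c^*)^p$ describes a closed walk in the Boolean lattice. Its coefficient is the product of $\theta_e$ over the upward steps and $\bar\theta_e$ over the downward steps. Two equal adjacent letters traverse one edge in both directions. Hence every null monomial has coefficient $1$, and $\varphi((P_cP_c^*)^p)=\varphi(T_n^{2p})$.

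Clearly (1) implies (2), and it implies (3) because $\varphi$ is faithful.

### 5.2. Phases which lower the norm

The rest of the proof is in the spirit of Kesten's strict inequalities for spectral radii [Ke]. Let $p^{(i)}_k$ be the orthonormal polynomials of $X_i$ with positive leading coefficients. The vector $1$ and the alternating products
$$
p^{(i_1)}_{k_1}(X_{i_1})\cdots p^{(i_r)}_{k_r}(X_{i_r}),\qquad k_j\ge1,\quad i_j\ne i_{j+1},
$$
form an orthonormal basis $\mathcal B$ of the $L^2$-space generated by the variables.

By symmetry the three-term recurrences have no diagonal terms. So left multiplication by $X_i$ has non-negative entries in the basis $\mathcal B$. If a basis vector does not begin with a polynomial in $X_i$, the factor $X_i$ is prepended with coefficient $1$. If it begins with the degree one factor $X_i$, the term in which this factor is deleted has coefficient $1$. In particular $T_n$ dominates $P_c$ entrywise in absolute value, and $\|P_c\|\le\|T_n\|$.

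Let $\mathcal B_0$ consist of $1$ and all basis vectors which begin with at least $4n$ factors of degree one. Let $\Pi$ be the projection onto their closed span. We need two facts.

**(a)** *If $w$ is a null monomial of length $4n$ and $\eta\in\mathcal B_0$, then $\langle w\eta,\eta\rangle\ge1$.*

Apply the letters of $w$ one at a time, keeping only the term in which the letter is prepended or deletes an equal first factor. This is multiplication in the free product of groups of order two, carried out on the initial degree one factors of $\eta$. It ends at $\eta$ with coefficient $1$.

**(b)** *If $\xi$ has non-negative coordinates, then $\|\Pi T_n^4\xi\|\ge\|\xi\|$.*

For each $\eta\in\mathcal B$, choose one of the monomials $(X_1\cdots X_n)^4$ and $(X_n\cdots X_1)^4$ whose last variable is not the first variable of $\eta$. It maps $\eta$ to an element of $\mathcal B_0$, and the resulting map $\mathcal B\to\mathcal B_0$ is injective. Both monomials occur in $T_n^4$, and all other contributions are non-negative.

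*Each of (2) and (3) implies (4).* Suppose that (4) fails. Then $(P_cP_c^*)^2$ contains a null monomial $X_{uv}X_{u'v}^*X_{u'v'}X_{uv'}^*$ with coefficient
$$
\zeta=c_{uv}\bar c_{u'v}c_{u'v'}\bar c_{uv'}\ne1 .
$$
It also contains the null monomial $(X_{uv}X_{uv}^*)^2$ with coefficient $1$. Put $\delta=2-|1+\zeta|>0$. For $\alpha,\beta\ge1$ we have $|\alpha+\zeta\beta|\le\alpha+\beta-\delta$. By (a), the matrix $T_n^4-\delta\Pi$ therefore dominates $(P_cP_c^*)^2$ entrywise in absolute value. The diagonal entry at the vector $1$ shows that (2) fails.

Assume that nevertheless $\|P_c\|^4=\|T_n\|^4=\lambda$. Choose unit vectors on which the quadratic form of $(P_cP_c^*)^2$ tends to $\lambda$. Replace their coordinates by absolute values to obtain unit vectors $\xi_j$. Then
$$
\langle(\lambda-T_n^4)\xi_j,\xi_j\rangle+\delta\|\Pi\xi_j\|^2\to0 .
$$
Since $\lambda-T_n^4$ is a positive operator, $(\lambda-T_n^4)\xi_j\to0$ and $\Pi\xi_j\to0$. Thus $\Pi T_n^4\xi_j\to0$, contradicting (b). Hence (3) fails too. ∎

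## 6. Examples

In this section $P$ is as in Theorem 1.4, $M(z)=\varphi((1-zP)^{-1})$, and $\chi(q)$ is the right-hand side of (3.1). Thus $z^2=\chi(M-1)$.

**Lemma 6.1.** *Suppose that $\chi$ is analytic near $[0,\infty)$ and has a smallest positive critical point $q_*$. Then $\|P\|=\chi(q_*)^{-1/2}$.*

*Proof.* The moment series $\psi$ of $P^2$ is increasing on $[0,R)$, where $R=\|P\|^{-2}$ is its radius of convergence. There $\chi\circ\psi$ is the identity, so $\psi(R-)\le q_*$. If this inequality were strict, a local inverse of $\chi$ would continue $\psi$ analytically through $R$, contrary to Pringsheim's theorem. ∎

### 6.1. The semicircle law

For the standard semicircle law $\Phi_\mu(q)=q$. Hence both $S_n$ and $T_n$ satisfy
$$
M-1=n!\,z^2\prod_{k=0}^n\Big(1+\frac{M-1}{\binom nk}\Big).
$$
Lagrange inversion gives all moments:
$$
\varphi(P^{2p})=\frac{(n!)^p}{p}\sum_{j_0+\dots+j_n=p-1}\ \prod_{k=0}^n\binom p{j_k}\binom nk^{-j_k}.
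$$
Up to scaling these are values of the multivariate Fuss–Narayana polynomials, which describe products of rectangular Gaussian matrices [LSa].

For $n=3$ the equation reads $3(M-1)=2z^2M^2(M+2)^2$, which is the quartic of [LS, §7.4]. For $n=4$ it reads
$$
4(M-1)=z^2M^2(M+3)^2(M+5),
$$
and Lemma 6.1 gives $\|S_4\|\approx12.16$.

### 6.2. The arcsine law and random walks on free groups

Let $X_i=g_i+g_i^{-1}$, where $g_1,\dots,g_n$ are free generators of a free group. Then $T_n/(2^nn!)$ is the transition operator of the random walk whose step is a uniformly random word using each generator once, with exponent $\pm1$. Here $\Phi_\mu(q)=q(2+q)/4$, see [NS1, Table 1]. With $q=M-1$ we obtain
$$
2^nn!\,z^2\prod_{k=0}^n\Big(1+\frac q{\binom nk}\Big)=q\prod_{k=0}^{n-1}\Big(1+\frac q{2n\binom{n-1}k}\Big).
$$
For $n=3$ this is
$$
2304\,z^2M^2(M+2)^2=(M-1)(M+5)^2(M+11),
$$
which expands to the arcsine quartic of [LS, §7.4].

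As $q\to\infty$ we have $q\chi'(q)/\chi(q)=-(n-1)2^n/q+O(q^{-2})$. Thus $\chi$ has a positive critical point, and Lemma 6.1 determines the spectral radius for every $n\ge2$.

### 6.3. Freely infinitely divisible laws

Ejsmont and Lehner conjectured that homogeneous polynomials in which odd cumulants cancel preserve free infinite divisibility; see [EL1, EL2]. The standard polynomials of even degree behave as they predicted.

**Corollary 6.2.** *Let $P$ be as in Theorem 1.4, and assume that $\mu$ is freely infinitely divisible. Then the law of $P$ is a symmetric compound free Poisson law of rate $n$, whose jump distribution may have an atom at $0$.*

*Proof.* By the free Lévy–Khinchin formula, $\kappa_{2m}(\mu)=\int t^{m-1}d\tau(t)$ for a finite measure $\tau$ with compact support in $[0,\infty)$. These numbers are the free cumulants $\kappa_m(\pi)$ of a compactly supported law $\pi$ on $[0,\infty)$. Indeed, take the compound free Poisson laws with Lévy measures $t^{-1}1_{t>\epsilon}\,d\tau$, let $\epsilon\to0$, and shift by $\tau(\{0\})$.

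Hence $\Phi_\mu(q)=q\mathcal S_\pi(q)$. By (1.3) and (3.6),
$$
\Phi_P(nq)=\frac q{1+q}\cdot\frac1{(n-1)!}\prod_{k=0}^{n-1}\mathcal S_\pi\Big(\frac q{\binom{n-1}k}\Big)\prod_{k=2}^{n-1}\Big(1+\frac{nq}{N_k}\Big)^{-1}.
$$
Every factor after the first is the $S$-transform of a law on $[0,\infty)$. If $\rho$ is the free multiplicative convolution of these laws, then $\Phi_P(nq)=\chi_\rho(q)$. This means that $\kappa_{2p}(P)=n\,m_p(\rho)$. The odd cumulants of $P$ vanish, which proves the claim. ∎

For example, the free Poisson law of rate $\lambda$ has $\Phi_\mu(q)=q/(\lambda+q)$. For even $n$ the law of $S_n^2$ is then a dilated free multiplicative convolution of $2n$ Marchenko–Pastur laws.

### 6.4. Large degree

**Corollary 6.3.** *Fix a compactly supported symmetric law $\mu$ of variance $1$. As $n\to\infty$, both $S_n/\sqrt{n!}$ and $T_n/\sqrt{n!}$ converge in law to a standard semicircular variable, and their norms converge to $2$.*

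*Proof.* We use Voiculescu's inequality [V1]
$$
\Big\|\sum x_j\Big\|\le\max\|x_j\|+2\Big(\sum\varphi(x_j^2)\Big)^{1/2}
$$
for free centered self-adjoint $x_j$. Take free variables $Z_k$ such that $(n-k)Z_k$ has law $\nu_k$. Two applications of the inequality give
$$
\|Z_k-1\|\le3(2+\|X_1\|)^2N_k^{-1/2}.
$$
Since $\sum_{k=1}^{n-1}N_k^{-1/2}=O(n^{-1/2})$, the product $W=Z_{n-1}^{1/2}\cdots Z_1^{1/2}$ satisfies $\|W-1\|\to0$.

By Theorem 1.1, $P^2/n!$ has the law of $WZ_0W^*$. The variable $Z_0$ has the law of $(X_1+\dots+X_n)^2/n$, so $\|Z_0\|\le(2+\|X_1\|/\sqrt n)^2$. The free central limit theorem and the symmetry of $P$ give convergence in law. The norm bound gives $\limsup\|P\|/\sqrt{n!}\le2$, and convergence in law gives the matching lower bound. ∎

## Appendix A. Proof of the matrix equations

*Proof of Proposition 2.1.* Let $G=\varphi(\Psi)\in1+\mathfrak N$, and denote the right-hand side of (2.2) by $\Psi_I$. Fix a monomial $b$ in the variables $X_\ell$, $\ell\in I$. Expand $\Psi$ into words in $C_0$ and the $C_\ell X_\ell$, and apply the moment–cumulant formula to $\varphi(\Psi b)$. The result is a sum over words and over non-crossing partitions of the variables in them, in which each block carries a single label.

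Call a block *exposed* if its label is outside $I$ and it is not nested in another block with label outside $I$. The intervals spanned by the exposed blocks are disjoint and do not meet $b$. Every other block either avoids all these intervals or lies in one gap between consecutive elements of an exposed block.

The word and the partition within each gap are arbitrary, and they sum to $G$. So an exposed block with label $\ell$, together with its gaps, contributes $R_\ell(G)$. Outside the intervals only labels from $I$ occur, and they carry an arbitrary non-crossing partition. Therefore $\varphi(\Psi b)=\varphi(\Psi_Ib)$. The coefficients of $\Psi_I$ are polynomials in the variables indexed by $I$, which proves (2.2). The case $I=\emptyset$ is (2.1).

For uniqueness, let $G,G'\in1+\mathfrak N$ solve (2.1). Then
$$
G-G'=G\sum_\ell\big(R_\ell(G)-R_\ell(G')\big)G' .
$$
If $G-G'\in\mathfrak N^r$, the right-hand side lies in $\mathfrak N^{r+2}$. Hence $G-G'\in\bigcap_r\mathfrak N^r=\{0\}$. ∎
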